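# Fixed-Horizon Shapley Influence Attribution: An $\tilde O(m\sqrt n)$-Time Algorithm and a Tight Streaming Lower Bound from Five Steps On

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Gilad, and Roy (KDD 2026) credit each seed of an independent cascade with its Shapley value and estimate these values from reverse reachable sets. On a network with $n$ nodes and size $m$, estimating every value within $\epsilon\max\{\text{value},\tau\}$, for $\tau\ge1$, takes their algorithm about $mn/\tau$ time in the worst case. We study how far the factor $n/\tau$ can be reduced when diffusion stops after a fixed number $K$ of steps.

For every fixed $K\ge5$ and $\tau$ up to a small constant times $n$, we prove unconditionally that constant-pass streaming algorithms need $\Omega(n\sqrt{n/\tau})$ bits, even for $\epsilon=1/2$. For every fixed $K$, we give an estimator that uses $\tilde O(n\sqrt{n/\tau})$ bits and $O(K)$ passes, with free access to a random tape. The same estimator can be computed in $\tilde O(m\sqrt{n/\tau})$ expected time. Here $\tilde O$ hides a polynomial in $\log n$ and $1/\epsilon$ whose degree depends on $K$. For fixed $K\ge5$, a combinatorial algorithm with a time exponent smaller than $1/2$ would refute the combinatorial Boolean matrix multiplication conjecture.

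## 1 Introduction

A company that hires several influencers must price them before its campaign begins. Their audiences overlap, so their individual reach is a poor guide. Shen, Gilad, and Roy [1] formalize this *ex-ante influence attribution* problem by giving each seed its Shapley value under the independent cascade (IC) model [2]. They prove that exact computation is #P-hard from two steps on, and they develop sampling algorithms.

Their most scalable algorithm, ApproxRRset, estimates the $k$ largest values with relative error $\epsilon$. It estimates the others within $\epsilon\tau$, where $\tau\ge1$ is the $k$-th largest value. It draws about $n/\tau$ reverse reachable (RR) sets, each of which may explore the whole network. Its running time is thus nearly linear when RR sets are small or $\tau$ is large, but quadratic in the worst case. This raises a question: **how much of the factor $n/\tau$ is inherent in attribution?**

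**Termination models.** We consider the *$K$-steps* termination of [1], with $K$ any constant. This includes *Complete* termination on networks whose paths have bounded length. We make no claim about Complete termination on general networks.

**Our contributions.** Table 1 summarizes the results.

- For fixed $K\ge5$, we construct networks on which every $r$-pass streaming algorithm needs $\Omega(n\sqrt{n/\tau}/r)$ bits. The bound is unconditional, and it applies to the guarantee of ApproxRRset already for $k=1$. The construction also gives conditional time lower bounds (**Section 4**).
- For every fixed $K$, we reduce the factor $n/\tau$ to its square root, in both time and memory (**Section 5**). The estimator combines about $L$ forward searches with about $L$ backward searches, and it achieves the accuracy of about $L^2$ independent samples.

**Table 1.** Worst-case costs for fixed $K$, up to factors polynomial in $\log n$ and $1/\epsilon$.

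| | Time | Memory with $O(1)$ passes |
|---|---|---|
| RR sets [1] | $m\cdot n/\tau$ | $n\cdot n/\tau$ (samples run in parallel) |
| Theorem 2, all $K$ | $m\sqrt{n/\tau}$ | $n\sqrt{n/\tau}$ |
| Lower bounds, $K\ge5$ | exponent $1/2$ at $\tau=1$ (conditional, Corollary 1) | $n\sqrt{n/\tau}$ (unconditional, Theorem 1) |

The hidden factors grow quickly with $K$, so these are asymptotic results.

## 2 Related Work

**Shapley values and influence estimation.** ApproxRRset adapts the Shapley centrality algorithm of Chen and Teng [3], which builds on RR sets [4]. Chen and Teng also give a nearly linear variant, whose error is measured against the largest single-node influence. That influence can be far larger than every Shapley value. Influence maximization admits almost linear time [5], but it does not require individual attributions. Sadeh, Cohen, and Kaplan [6] show that rare cascades can force $\Omega(n)$ independent simulations for influence estimation, even with two steps. We know of no earlier subquadratic worst-case bound for the guarantee of [1] that holds for all fixed $K$.

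**Lower bounds.** Reducing from set disjointness [7] is the standard route to streaming bounds. Our time bounds refer to the combinatorial Boolean matrix multiplication (BMM) conjecture [8] and to the $k$-Cycle hypothesis [9]. Several other fine-grained hypotheses were recently refuted [10], which is one reason to seek an unconditional bound.

**Techniques.** Our reduction to paths uses a form of Owen's integral [11]. The estimator combines randomized Smolyak sampling [12] with a cancellation identity whose two-coordinate case is the classical Boolean sum [13]. Our short lists of walks follow the robust-sunflower argument of Rossman [14], with greedy degree caps as in Morris and Saxton [15]. Lemma 4 rests on a biased form of the satisfiability coding lemma [16]. A square-root trade-off also appears in output-sensitive evaluation of deterministic path queries [17].

## 3 Preliminaries

### 3.1 Cascades and Shapley Values

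The input is a directed graph $G=(V,E)$, a seed set $T\subseteq V$, and edge probabilities $p_e$. Put $n=|V|$ and $m=|V|+|E|$. As in [1], delete all edges entering seeds. Each remaining edge $e$ is *live* independently with probability $p_e$.

For $v\notin T$, let $R_v$ be the set of seeds having a live path of at most $K$ edges to $v$. A coalition $S\subseteq T$ has value $U(S)=\sum_{v\notin T}\Pr[S\cap R_v\ne\emptyset]$. In a random order of the seeds, each member of $R_v$ is equally likely to come first. This gives the credit-splitting formula of [1]:
$$
\mathrm{Shap}(t)=\sum_{v\notin T}\mathbb E\left[\frac{\mathbf 1\{t\in R_v\}}{|R_v|}\right],\qquad 0/0:=0. \tag{1}
$$

**Definition 1.** An *$(\epsilon,\tau)$-attribution* is a vector $\widehat{\mathrm{Shap}}$ such that, for all $t\in T$,
$$|\widehat{\mathrm{Shap}}(t)-\mathrm{Shap}(t)|\le\epsilon\max\{\mathrm{Shap}(t),\tau\}.$$

Write $\mathrm{Shap}^{(k)}$ for the $k$-th largest value. ApproxRRset returns an $(\epsilon,\mathrm{Shap}^{(k)})$-attribution, provided $\mathrm{Shap}^{(k)}\ge1$.

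**Example 1.** Let a node $y$ have $n/4$ leaves as out-neighbors, and $n/4$ in-neighbors that span $\Theta(m)$ edges. Add one seed with $\tau\le n/4$ private leaves, and give every edge probability 1. ApproxRRset draws $\Omega(n/\tau)$ RR sets. For $K\ge3$, a constant fraction of them scan $\Theta(m)$ edges, so the time is $\Omega(mn/\tau)$.

### 3.2 Models of Computation

Constants may depend on $K$. The notation $\tilde O$ hides a polynomial in $\log n$ and $1/\epsilon$ that depends on $K$. "With high probability" means with probability $1-n^{-c}$ for any chosen constant $c$. Time bounds assume unit-cost real arithmetic, logarithms, exponentials, and sampling.

A streaming algorithm knows $V$ and $T$. It reads the edges, with their $O(\log n)$-bit probabilities, in an arbitrary fixed order. A read-only random tape is not charged to its memory. Our upper and lower bounds both use this model.

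## 4 Lower Bounds from Five Steps On

**Theorem 1.** *Fix $K\ge5$. There is $c>0$ such that, for all integers $1\le\tau\le cn$, every $r$-pass algorithm that outputs a $(1/2,\tau)$-attribution with probability $2/3$ on $n$-node networks uses*
$$\Omega\big(n\sqrt{n/\tau}\,/\,r\big)$$
*bits. This holds on acyclic networks with $\tau\le\mathrm{Shap}^{(1)}\le9\tau$. On these networks it also holds for $(1/2,\mathrm{Shap}^{(1)})$-attributions.*

In our construction, a large crowd of seeds follows each distinguished seed one step behind, through the same random edge. The distinguished seed then earns substantial credit only for nodes that it reaches at the very last step.

**(1) Graph construction.** Put $d=K-3\ge2$. A *core* is a graph with levels $0,\dots,d$ and edges from each level to the next. Its first level is $\{a_1,\dots,a_N\}$, and its last is $\{a'_1,\dots,a'_N\}$. Given $Q\subseteq[N]^2$, call the instance *positive* if $a_i$ reaches $a'_j$ in the core for some $(i,j)\in Q$.

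Extend the core as follows. Edges have probability 1 unless stated otherwise.

1. Add the edge $(a_i,a'_j)$ for every $(i,j)\notin Q$.
2. Give each $a'_j$ its own $16N\tau$ leaves as out-neighbors.
3. For each $i$, add a seed $t_i$ and a path $t_i\to y_i\to a_i$. The edge $(y_i,a_i)$ has probability $1/(2N)$.
4. Add a reference seed with $\tau$ private leaves, and a hub with edges to all $y_i$.
5. Let $n'$ be the number of non-seeds. Add $n'$ *crowd* seeds, each with one edge, to the hub.

This adds $O(n_0+N^2\tau)$ nodes and edges to a core with $n_0$ nodes.

**Lemma 1.** *If the instance is positive, then $\mathrm{Shap}^{(1)}\ge4\tau$. Otherwise $\mathrm{Shap}^{(1)}=\tau$. If $Q$ is the diagonal, then $\mathrm{Shap}^{(1)}\le9\tau$.*

The proof is in Appendix A. Under either guarantee in Theorem 1, the largest estimate is at least $2\tau$ on positive instances and at most $3\tau/2$ on the others.

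**(2) Proof of Theorem 1.** Put $N=\lfloor\sqrt{cn/\tau}\rfloor$ and $n_1=\lfloor n/4\rfloor$. Alice and Bob hold sets $S_A,S_B\subseteq[N]\times[n_1]$. Deciding whether these sets intersect, with probability $2/3$, requires $\Omega(Nn_1)$ bits of communication, even with public coins [7].

Let level 1 of the core be $[n_1]$. Let levels $2,\dots,d$ be copies of $[N]$ joined by identity matchings. For $(i,u)\in S_A$, Alice supplies the edge $(a_i,u)$. For $(i,u)\in S_B$, Bob supplies the edge from $u$ to node $i$ of level 2. With $Q$ the diagonal, the instance is positive exactly when $S_A\cap S_B\ne\emptyset$.

The network has at most $n/2+O(N^2\tau)$ nodes. This is at most $n$ for small $c$, and we pad with isolated nodes. The players simulate $r$ passes by sending the memory state $2r-1$ times. The memory is therefore $\Omega(Nn_1/r)$. ∎

**Corollary 1.** *Fix $K\ge5$ and $0<\delta<1/2$. Suppose a $(1/2,1)$-attribution can be computed with probability $2/3$ in time $O(mn^{1/2-\delta})$. Then triangles in $\nu$-node graphs can be detected in randomized time $O(\nu^{3-2\delta})$. If $K\ge6$, directed $(K-3)$-cycles in graphs with $m_0$ edges can be detected in randomized time $\tilde O(m_0^{2-\delta})$.*

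The reductions, given in Appendix A, are combinatorial. A combinatorial algorithm with this running time would thus refute the combinatorial BMM conjecture [8]. Arbitrary algorithms achieving one $\delta$ for all fixed $K$ would refute the $k$-Cycle hypothesis [9], which asserts that the exponent of $k$-cycle detection tends to 2.

## 5 A Matching Approximation Algorithm

**Theorem 2.** *Fix $K\ge1$. Given $0<\epsilon\le1/2$ and $1\le\tau\le n$, an $(\epsilon,\tau)$-attribution can be computed with high probability*

1. *in expected time $\tilde O(m\sqrt{n/\tau})$, without fast matrix multiplication; or*
2. *in $O(K)$ passes with $\tilde O(n\sqrt{n/\tau})$ bits.*

*Given $k$ instead of $\tau$, with $\mathrm{Shap}^{(k)}\ge1$, statement 1 holds for $\tau=\mathrm{Shap}^{(k)}$.*

This section describes the algorithm. Appendices B and C contain the proofs.

### 5.1 From Shapley Values to Paths

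Fix an order on the nodes. A walk *precedes* another if it is shorter, or if it has the same length and a lexicographically smaller node sequence. The word "first" refers to this order.

Let $0<\theta<1$. Add a node $s^*$ with an edge of probability $\theta$ to every seed. A *background* $g$ is a live-edge sample of this enlarged graph. A simple path $P$ in $G$ from a seed $t$ to a non-seed $v$ is *unbeaten* in $g$ if $g\cup P$ contains

- no $t$–$v$ walk that precedes $P$, and
- no $s^*$–$v$ walk with at most $K+1$ edges.

Let $h(P)$ be the probability of this event, and let $p(P)=\prod_{e\in P}p_e$. For $1\le\ell\le K$, define
$$\mu_t(\theta,\ell)=\sum_P p(P)h(P),$$
where $P$ ranges over the simple paths from $t$ with $\ell$ edges. If $t\in R_v$, exactly one live $t$–$v$ path is first. Hence
$$
\sum_{\ell=1}^K\mu_t(\theta,\ell)=\sum_{v\notin T}\mathbb E\big[\mathbf 1\{t\in R_v\}(1-\theta)^{|R_v|}\big]. \tag{2}
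$$
Numerical integration reduces Theorem 2 to the following statement.

**Proposition 1.** *Fix $\theta$ and $\ell$, and write $\mu_t=\mu_t(\theta,\ell)$. Within either resource bound of Theorem 2, one can compute numbers $\hat\mu_t$ such that, for every $t$,*
$$\mathbb E|\hat\mu_t-\theta\mu_t|=O(\epsilon)(\theta\mu_t+\tau).$$

**Scenarios.** We propose paths from a sparse layered graph and test them against an independent background. Add nodes $s$ and $z$, put $w=\ell+2$, and let $\gamma>0$ be small. A *scenario* $X=(X_1,\dots,X_w)$ consists of edge sets sampled as follows, with all choices independent.

- $X_1$ contains each $(s,t)$, for $t\in T$, with probability $\gamma\theta$.
- Each of $X_2,\dots,X_{w-1}$ contains each $e\in E$ with probability $\gamma p_e$.
- $X_w$ contains each $(v,z)$, for $v\notin T$, with probability $\gamma/n$.

A *route* is an $s$–$z$ walk whose $i$-th edge lies in $X_i$ for all $i$. A given walk $sPz$ is a route with probability $\kappa\,p(P)$, where $\kappa=\gamma^w\theta/n$.

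### 5.2 A Two-Sided Estimator

Let $L=2^q$, and draw independent scenarios $X^1,\dots,X^L,Y^1,\dots,Y^L$. We define three operators on functions of a scenario.

- $\mathcal A_{\le j}$ substitutes $(X^a_1,\dots,X^a_j)$ for the first $j$ coordinates and averages over $a\in[L]$.
- $\mathbb E_j$ takes the true expectation over coordinate $j$.
- $D_i^l$ substitutes $Y_i^r$ for coordinate $i$ and averages over $r\in[2^l]$. We set $D_i^{-1}=0$.

The Smolyak operator on the coordinates after $j$ is
$$\mathcal B_{>j}=\sum_{\substack{l_{j+1},\dots,l_w\ge0\\ l_{j+1}+\dots+l_w\le q}}\ \prod_{i>j}\big(D_i^{l_i}-D_i^{l_i-1}\big).$$
Both $\mathcal A_{\le0}$ and $\mathcal B_{>w}$ are the identity. Our estimator is
$$
\mathcal Z=\sum_{j=1}^{w}\mathcal A_{\le j-1}\,\mathbb E_j\,\mathcal B_{>j}\;-\;\sum_{j=1}^{w-1}\mathcal A_{\le j}\,\mathcal B_{>j}. \tag{3}
$$

**Lemma 2.** *For every $f$, $\ \|\mathcal Zf-\mathbb Ef\|_2=O((q+1)^w)\,\|f\|_2/L$.*

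Thus the error decreases like $1/L$, whereas an ordinary average of $L$ scenarios has error of order $1/\sqrt L$.

Expanding (3) gives $O((q+1)^w)$ *terms*, each with coefficient $\pm1$. A term has some forward layers, at most one middle layer, and some backward layers. Its backward layers are averaged over a *grid* $\prod_i\{Y_i^1,\dots,Y_i^{b_i}\}$ with $\prod_i b_i\le L$.

### 5.3 Trials

**Rounding the background.** We remove very small probabilities from the background. Independently for each background edge, set $\hat p_e=p_e$ if $p_e\ge\gamma$. Otherwise set $\hat p_e=\gamma$ with probability $p_e/\gamma$, and $\hat p_e=0$ with the remaining probability. A background drawn from $\hat p$ has the correct unconditional distribution.

A *trial* of a term assembles a scenario from three parts: the forward layers of a uniformly random $X^a$, a fresh middle layer if the term has one, and a uniformly random grid point. It also draws a fresh background $g$ from $\hat p$. Let $F_1$ be the union of the edge sets of its forward layers, and $F_2$ the union for its backward layers.

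If the scenario has a route, let $\pi=(s,u_0,\dots,u_\ell,z)$ be the first one. The trial *credits* the seed $u_0$ if $\pi$ is simple and the following tests hold for all $i$.

- **(T1)** No $s$–$u_i$ walk in $g\cup F_1$ precedes $\pi[s,u_i]$.
- **(T2)** No $u_i$–$z$ walk in $g\cup F_2$ precedes $\pi[u_i,z]$.
- **(T3)** $\operatorname{dist}_g(s^*,u_i)+\ell-i>K+1$.

No test involves both $F_1$ and $F_2$, so the two sides can be preprocessed separately.

To analyze the tests, fix a seed $t$. Let $g^+$ be the union of $g$, the sets $X_2,\dots,X_{w-1}$, and the edges $(s^*,t')$ with $(s,t')\in X_1$ and $t'\ne t$. Define two indicators, in which $P$ denotes a simple path from $t$.

- $I_t$ indicates that the first route has the form $sPz$, with $P$ unbeaten in $g$.
- $I_t^-$ indicates that $|X_w|=1$ and some route $sPz$ has $P$ unbeaten in $g^+$.

**Lemma 3.** *In every trial, $I_t^-\le\mathbf 1\{t\text{ is credited}\}\le I_t$. A route witnessing $I^-_t=1$ is the first route.*

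The next lemma controls both the gap between these indicators and the effect of rounding.

**Lemma 4.** *Let $\mathcal F$ be a family of sets of size at most $d$ in a finite ground set. Let $h(p)$ be the probability that a random set, containing each element $e$ independently with probability $p_e$, contains no member of $\mathcal F$. If $\alpha\ge1$ and $1-p'_e\ge(1-p_e)^\alpha$ for all $e$, then $h(p')\ge h(p)^{\alpha^d}$.*

Finally, trials can share almost all of their work.

**Lemma 5.** *Suppose $1/\gamma$ and $\log(1/\xi)$ are $\tilde O(1)$. Then $L^2$ trials of a term can be simulated, each with error probability at most $\xi$, in expected time $\tilde O(mL+L^3)$. They can also be simulated in $O(K)$ passes with $\tilde O(nL+L^2)$ bits.*

### 5.4 The Algorithm

For a sufficiently large constant $C$, set
$$
\Gamma=(C\log(n/\epsilon))^w,\quad \zeta=\frac{\epsilon}{\Gamma n^K},\quad \gamma=\frac{\epsilon}{\Gamma\ln(1/\zeta)},\quad \sigma=\frac{\gamma^w\tau}{n},\quad \xi=\frac{\epsilon\sigma}{\Gamma}.
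$$
Let $L$ be the least power of two that is at least $\Gamma/(\epsilon\sqrt\sigma)$. Then $L=\tilde O(\sqrt{n/\tau})$ and $q=O(\log(n/\epsilon)+\log C)$. For large $C$, the quantity $\Gamma$ therefore bounds both the number of terms and the factor $O((q+1)^w)$ in Lemma 2.

The algorithm for Proposition 1 performs $\lceil\epsilon^{-2}\rceil$ independent *rounds*. Each round has three steps.

1. Draw $\hat p$ and the $2L$ scenarios.
2. Run $L^2$ trials of every term.
3. Let $Z_t$ be the signed sum, over the terms, of the fraction of trials that credit $t$.

The output $\hat\mu_t$ is $n\gamma^{-w}$ times the average of $Z_t$ over the rounds.

**Complexity analysis.** There are $\tilde O(1)$ rounds and terms, and $L^2=\tilde O(n)$. Lemma 5 gives expected time $\tilde O(mL)$. In the streaming model we run all rounds and terms in parallel, using $\tilde O(nL)$ bits.

## 6 Conclusion

For a fixed number of steps, the worst-case sampling overhead of ApproxRRset can be replaced by its square root. From five steps on, this is optimal for constant-pass memory up to factors polynomial in $\log n$ and $1/\epsilon$. It is also optimal for the time exponent of combinatorial algorithms under the BMM conjecture. We leave open whether the dependence on $K$ can be made polynomial, and whether the same time bound holds under Complete termination on arbitrary networks.

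## A Details From Section 4

**Proof of Lemma 1.** The reference seed has value $\tau$. In any live-edge graph, a node reached by one crowd seed within $K$ steps is reached by all $n'$ of them. By (1), such nodes contribute at most 1 in total to any seed. In particular, every crowd seed has value at most 1.

The crowd reaches $y_i$ one step after $t_i$ does. So within $K$ steps it reaches every non-seed at live distance at most $K-1$ from $t_i$. Core nodes reachable from $t_i$ have distance at most $d+2=K-1$. If $(i,j)\notin Q$, the leaves of $a'_j$ have distance $4\le K-1$ whenever they are reachable. The only other nodes that $t_i$ can reach, apart from $y_i$, are leaves of a node $a'_j$ such that $(i,j)\in Q$ and $a_i$ reaches $a'_j$ in the core.

If the instance is not positive, there are no such leaves, and $\mathrm{Shap}(t_i)\le1$. If $Q$ is the diagonal, then $\mathrm{Shap}(t_i)\le1+16N\tau/(2N)\le9\tau$.

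Now let $(i,j)$ witness a positive instance. The edge $(y_i,a_i)$ is the only live edge among the $N$ random edges with probability
$$\frac1{2N}\Big(1-\frac1{2N}\Big)^{N-1}\ge\frac1{4N}.$$
In this event, the leaves of $a'_j$ are at distance $K$ from $t_i$ and $K+1$ from the crowd, and no other seed reaches them. Hence $\mathrm{Shap}(t_i)\ge16N\tau/(4N)=4\tau$. ∎

**Proof of Corollary 1.** For triangles, let every level of the core be a copy of the node set. Join level 0 to level 1, and level 1 to level 2, according to adjacency. Join later levels by identity matchings, and let $Q$ be the set of adjacent pairs. The instance is positive exactly when there is a triangle. With $\tau=1$, the network has size $O(\nu^2)$, which gives the first bound.

For $d$-cycles with $d=K-3$, discard isolated nodes and use color-coding [18]. Color the nodes randomly by $\mathbb Z_d$, and keep only edges from color $i$ to color $i+1$. A fixed $d$-cycle survives with constant probability. Partition color 0 into $O(\sqrt{m_0})$ groups of at most $\lceil\sqrt{m_0}\rceil$ nodes.

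For each group, form a core whose first and last levels are copies of the group and whose other levels are the other colors. Let $Q$ be the diagonal. The instance is positive exactly when a surviving $d$-cycle meets the group. Each network has size $O(m_0)$ and costs $O(m_0^{3/2-\delta})$ time. Repeating each call $O(\log m_0)$ times controls the error. ∎

## B Details From Section 5: Accuracy

### B.1 Proof of Lemma 2

We first bound the Smolyak error. Put $\Delta_i^l=D_i^l-D_i^{l-1}$. For $l\ge1$, this operator is $2^{-l}$ times a sum of $2^l$ independent evaluations, half of them with each sign. Thus $\|\Delta_i^l\varphi\|_2\le2^{-l/2}\|\varphi\|_2$, and this also holds for $l=0$. Applying the bound one coordinate at a time gives
$$\Big\|\prod_i\Delta_i^{l_i}\varphi\Big\|_2\le2^{-\sum_i l_i/2}\|\varphi\|_2.$$

For the analysis, extend the samples $Y^r$ to an infinite sequence. Let $\varphi$ be a function of the coordinates after $j$. The sum over all multi-indices converges absolutely in $L_2$. Its partial sums over boxes are grid averages, which converge to $\mathbb E\varphi$. Therefore
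$$
\|\mathcal B_{>j}\varphi-\mathbb E\varphi\|_2\le\sum_{r>q}(r+1)^w2^{-r/2}\|\varphi\|_2=\frac{O((q+1)^w)}{\sqrt L}\|\varphi\|_2. \tag{4}
$$

Now take the Hoeffding decomposition $f=\sum_{I\subseteq[w]}f_I$, where
$$f_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,f.$$
The function $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Also, $\|f_I\|_2\le\|f\|_2$. Since (3) preserves constants, $\mathcal Zf_\emptyset=\mathbb Ef$.

Fix $I\ne\emptyset$. Put $i^*=\max I$ and $G_j=\mathcal A_{\le j}\mathcal B_{>j}f_I$. Consider the $j$-th summand of the first sum in (3), applied to $f_I$. It vanishes if $j\in I$. If $j\notin I$, it equals both $G_{j-1}$ and $G_j$. Indeed, on functions that ignore coordinate $j$, the operator $\Delta_j^0$ is the identity and every other $\Delta_j^l$ is zero.

For $j\notin I$, cancel this summand against $G_j$ when $j<i^*$, and against $G_{j-1}$ when $j>i^*$. What remains is
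$$\mathcal Zf_I=-\sum_{j\in I,\ j<i^*}G_j.$$

Take $j$ in this sum. Given the $Y^r$, the quantity $G_j$ is an average of $L$ independent, identically distributed variables. They have mean zero because $j\in I$. For fixed first $j$ coordinates, $f_I$ has mean zero in the remaining ones because $i^*>j$. Hence (4) gives
$$\mathbb EG_j^2\le\frac1L\cdot\frac{O((q+1)^{2w})}{L}\,\|f_I\|_2^2.$$
The triangle inequality over the constantly many pairs $(I,j)$ proves the lemma. ∎

### B.2 Proof of Lemma 3

Suppose $\pi=sPz$ is simple and passes the tests. There is at most one middle layer, so each $u_a$ satisfies $\pi[s,u_a]\subseteq F_1$ or $\pi[u_a,z]\subseteq F_2$.

Let $a<b$, and suppose a walk $W\subseteq g$ from $u_a$ to $u_b$ precedes $P[u_a,u_b]$. In the first case, $\pi[s,u_a]W$ violates (T1). In the second, $W\pi[u_b,z]$ violates (T2). So no such $W$ exists.

Take any walk in $g\cup P$ from $u_a$ to $u_\ell$, and cut it at its visits to nodes of $P$. Each piece is an edge of $P$ or a walk in $g$. A piece from $u_i$ to $u_j$ therefore has length at least $j-i$, and the whole walk has length at least $\ell-a$. If equality holds, every piece moves forward with length exactly $j-i$ and does not precede $P[u_i,u_j]$. Then the whole walk does not precede $P[u_a,u_\ell]$.

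Taking $a=0$ gives the first condition for being unbeaten. For the second, cut an $s^*$–$u_\ell$ walk at its first node $u_a$ on $P$. Its length is at least $\operatorname{dist}_g(s^*,u_a)+\ell-a$, which exceeds $K+1$ by (T3). Thus $I_{u_0}=1$.

Conversely, let $\pi=sPz$ witness $I^-_t=1$. Suppose there is an earlier route, or $\pi$ violates (T1) or (T2). Then some $s$–$z$ walk in $g\cup\bigcup_iX_i$ precedes $\pi$. Since $|X_w|=1$, this walk enters $z$ from $u_\ell$.

If its seed is $t$, it yields a $t$–$u_\ell$ walk in $g^+$ that precedes $P$. Otherwise it yields an $s^*$–$u_\ell$ walk in $g^+$ with at most $\ell+1$ edges. Both contradict that $P$ is unbeaten in $g^+$, as does a violation of (T3). Hence $\pi$ is the first route and $t$ is credited. ∎

### B.3 Proof of Lemma 4

We may assume $\emptyset\notin\mathcal F$ and, by continuity, $0<p_e<1$. Put $\lambda_e=-\ln(1-p_e)$. Let $\Pr_x$ sample each element $e$ with probability $1-\exp(-x\lambda_e)$. Call a set *free* if it contains no member of $\mathcal F$, and put $\psi(x)=-\ln\Pr_x[\text{free}]$. By monotonicity, it suffices to prove $\psi(\alpha)\le\alpha^d\psi(1)$.

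For a free set $S$, call $e$ *critical* if $S\cup\{e\}$ is not free. Let $\Lambda(S)$ be the sum of $\lambda_e$ over the critical elements. Differentiating one coordinate at a time gives
$$\psi'(x)=\mathbb E_x[\Lambda(S)\mid S\text{ free}].$$

Following [16], generate a free set by visiting the elements in a uniformly random order. *Skip* $e$ if adding it would complete a member of $\mathcal F$. Otherwise add it with probability $1-\exp(-x\lambda_e)$. For a fixed order, a given free set $S$ is produced with probability
$$\Pr\nolimits_x[S]\cdot\exp\Big(x\sum_{e\text{ skipped}}\lambda_e\Big),$$
where the skipped elements are determined by $S$ and the order.

A critical element $e$ belongs to some member of $\mathcal F$ contained in $S\cup\{e\}$. It is skipped whenever it comes last in that member, which happens for at least a $1/d$ fraction of the orders. By Jensen's inequality, $S$ is produced with probability at least $\Pr_x[S]\exp(x\Lambda(S)/d)$.

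Summing over the free sets and applying Jensen's inequality again gives
$$1\ge\exp\big(-\psi(x)+x\psi'(x)/d\big).$$
Thus $x\psi'(x)\le d\psi(x)$, so $\psi(x)/x^d$ is nonincreasing. ∎

### B.4 Proof of Proposition 1

Section 5.4 established the resource bounds. Fix $t$, and write $\mu=\mu_t$. Define $\eta$ by $1+\eta=(1-\gamma)^{-2K(K+1)}$, so that $\eta=O(\gamma)$. We use three facts: $\kappa\le\sigma$; at most $n^K$ paths contribute to $\mu$; and
$$x^{1+\eta}\ge\zeta^\eta(x-\zeta)\qquad(0\le x\le1). \tag{5}$$
A path $P$ is unbeaten exactly when $g\setminus P$ avoids a certain family of edge sets of size at most $K+1$. Lemma 4 therefore applies to $h(P)$.

**(1) Bias.** A union bound gives $\mathbb EI_t\le\kappa\mu$. For a lower bound, condition on $sPz$ being a route. The edges outside $P$ then belong to $g^+$ independently. Each is absent with probability at least
$$(1-p_e)(1-\gamma p_e)^K\ge(1-p_e)^{1+\gamma K}.$$
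Independently, $|X_w|=1$ with probability at least $1-\gamma$. By Lemma 3, at most one route witnesses $I_t^-=1$. Lemma 4 and (5) now give
$$\mathbb EI_t^-\ge(1-\gamma)\kappa\sum_Pp(P)h(P)^{1+\eta}\ge(1-\gamma)\zeta^\eta\kappa(\mu-n^K\zeta).$$
Consequently,
$$
\beta:=\kappa\mu-\mathbb EI_t^-\le\kappa\big[(\gamma+\eta\ln(1/\zeta))\mu+n^K\zeta\big]=O(\epsilon/\Gamma)(\kappa\mu+\sigma).
$$
Both $\mathbb E(I_t-I_t^-)$ and $|\mathbb EI_t-\kappa\mu|$ are at most $\beta$.

**(2) Errors in the trials.** Define $Z_t^\circ$ like $Z_t$, but with $I_t$ in place of the credit indicator. Each trial, taken alone, has a correctly distributed scenario and an independent, correctly distributed background. Lemmas 3 and 5 give
$$\mathbb E|Z_t-Z_t^\circ|\le\Gamma(\beta+\xi)=O(\epsilon)(\kappa\mu+\sigma).$$

**(3) Sampling error.** Condition on $\hat p$. Put $f(X)=\mathbb E[I_t\mid X,\hat p]$ and $\bar f=\mathbb E[I_t\mid\hat p]$. Since $0\le f\le1$, we have $\|f\|_2^2\le\bar f$. Applying Lemma 2 and then averaging over $\hat p$ gives
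$$\|\mathcal Zf-\bar f\|_2\le\Gamma\sqrt{\kappa\mu}/L.$$

Given $\hat p$ and the $2L$ scenarios, the indicators $I_t$ in the trials of a term are independent. Their mean is that term applied to $f$. Their average thus has mean squared error at most $\kappa\mu/L^2$. Summing the $L_2$ errors over the terms, we obtain
$$\|Z_t^\circ-\bar f\|_2\le2\Gamma\sqrt{\kappa\mu}/L\le2\epsilon\sqrt{\kappa\mu\sigma}\le\epsilon(\kappa\mu+\sigma).$$

**(4) Rounding error.** Let $\hat h(P)$ be the probability that $P$ is unbeaten, given $\hat p$. Then $\bar f\le\kappa\sum_Pp(P)\hat h(P)$. Moreover, $\mathbb E[\hat h(P)^2]$ is the probability that $P$ is unbeaten in two backgrounds drawn independently from the same $\hat p$.

Put $p_e^-=(1-\gamma)p_e$ if $p_e<\gamma$, and $p_e^-=p_e$ otherwise. The pairs of membership indicators in the two backgrounds are independent across edges. Each pair stochastically dominates two independent Bernoulli variables of mean $p^-_e$. This is immediate when $p_e\ge\gamma$. When $p_e<\gamma$, it suffices to check the increasing events on two bits:

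- Both bits are 1 with probability $\gamma p_e\ge(p_e^-)^2$.
- A specified bit is 1 with probability $p_e\ge p_e^-$.
- At least one bit is 1 with probability $(2-\gamma)p_e\ge2p_e^-$.

Being unbeaten is a decreasing event. Hence $\|\hat h(P)\|_2\le h^-(P)$, where $h^-$ is computed under $p^-$.

For $p_e<\gamma$, we have
$$1-p_e\ge\exp\big(-p_e/(1-\gamma)\big)\ge(1-p_e^-)^{(1-\gamma)^{-2}}.$$
Lemma 4 gives $h(P)\ge h^-(P)^{1+\eta}$. By (5), $h^-(P)\le\zeta^{-\eta}h(P)+\zeta$. Since $\zeta^{-\eta}=O(1)$, the triangle inequality yields $\|\bar f\|_2=O(\kappa\mu+\sigma)$. The average of $\bar f$ over the independent rounds is therefore within $O(\epsilon)(\kappa\mu+\sigma)$ of $\mathbb EI_t$ in $L_2$.

Adding the four errors and multiplying by $n\gamma^{-w}$ proves the proposition. ∎

### B.5 Completing the Proof of Theorem 2

Put $x_i=(\epsilon/n)(1+\epsilon)^i$ and $\theta_i=1-\exp(-x_i)$. Let $J=\tilde O(1)$ be the least index with $x_J\ge\ln(1/\epsilon)$. For $1\le j\le n$, comparison with $\int\exp(-jx)\,dx$ gives
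$$\frac{1-2\epsilon}{j}\le\sum_{i=0}^{J-1}\epsilon x_i\exp(-jx_i)\le\frac{1+\epsilon}{j}.$$
Put $c_i=\epsilon x_i/\theta_i$, so that $c_i\le\epsilon(1+x_i)$. By (1) and (2), the sum
$$\sum_{i<J}\sum_{\ell=1}^K c_i\,\theta_i\mu_t(\theta_i,\ell)$$
is within $2\epsilon\,\mathrm{Shap}(t)$ of $\mathrm{Shap}(t)$.

Apply Proposition 1 to each summand with accuracy $\epsilon/(1+K\sum_ic_i)$, whose reciprocal is $\tilde O(1)$. The expected absolute error is $O(\epsilon)(\mathrm{Shap}(t)+\tau)$. After decreasing $\epsilon$ by a constant factor, Markov's inequality gives the required accuracy for each seed with probability $3/4$. Coordinatewise medians of $O(\log n)$ independent runs give it for all seeds with high probability. In the streaming model, all runs share their passes.

If $k$ is given, try $\tau=2^{\lfloor\log_2n\rfloor},\dots,2,1$. Stop when the $k$-th largest estimate is at least $2\tau$, or when $\tau=1$. If all calls succeed, then $\tau\le\mathrm{Shap}^{(k)}$ at termination, so the output is valid. Termination occurs at the latest when $\tau\le\mathrm{Shap}^{(k)}/4$, which gives the time bound. Failures are too rare to affect the expected time. ∎

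## C Details From Section 5: Running the Trials

We prove Lemma 5. Let $M=C'\log(n/\xi)=\tilde O(1)$ for a large constant $C'$. Call a probability *negligible* if it is at most $n^{O(K)}\exp(-M/(8K+18))$. For large $C'$, the constantly many negligible probabilities below sum to at most $\xi$.

### C.1 Blocked Walks

Consider a graph with $d\le K+2$ layers of edges, and numbers $b_1,\dots,b_d\ge1$. Copies of a node or edge in different layers are distinct. A *pattern* specifies one edge in each of some layers. In particular, a walk is a pattern.

Let $H$ be a multiset of walks through all $d$ layers, with weights in $(0,1]$. The *load* of a pattern $A$ is the total weight of the members that contain it. Its *capacity* is
$$\operatorname{cap}(A)=M\prod_{i\text{ not specified by }A}(Mb_i).$$
A pattern is *full* if its load is at least its capacity. It is *blocked* if it contains a full pattern, possibly the empty one.

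Call $H$ *greedy* if each member was unblocked when it was inserted. In a greedy family, every load is at most twice the corresponding capacity. With a dictionary of loads, insertions and blocking tests take $\tilde O(1)$ time.

**Lemma 6.** *Let $H$ be greedy, and let $P$ be a blocked walk. Make the edges of $P$ present. Make each other edge of layer $i$ present independently with probability at least $1/b_i$. Independently activate each member of $H$ with probability equal to its weight. Then some member is active and has all its edges present, except with probability at most $\exp(-M/(8d+2))$.*

*Proof.* Let $A\subseteq P$ be a full pattern, with $r$ unspecified layers. By monotonicity, we may force only $A$ to be present and sample the other edges at rates exactly $1/b_i$. Let $N$ count the active, present members that contain $A$. Then $\nu:=\mathbb EN\ge M^{r+1}$.

Janson's inequality [19, Theorem 2.14] gives $\Pr[N=0]\le\exp(-\nu^2/(2\bar\Delta))$. Here $\bar\Delta$ sums the joint probabilities of the ordered pairs of counted events that are equal or share a random edge.

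Condition on the event of one member $P'$. Group the other members dependent on it by their intersection $B$ with $P'\setminus A$. By the load bound for $A\cup B$, their conditional probabilities sum to at most
$$\sum_{\emptyset\ne B\subseteq P'\setminus A}2M^{r+1-|B|}=2M^{r+1}\big((1+1/M)^r-1\big)\le4rM^r.$$
Thus $\bar\Delta\le(4d+1)M^r\nu$, which proves the lemma. ∎

### C.2 Short Lists

**Lemma 7.** *Consider a layered graph as above, with $O(n)$ nodes, $O(m)$ edges, and a final node $z$. Some random set of its edges is present. Assume that, conditioned on any fixed walk being present, this set stochastically dominates independent sampling at rates $1/b_i$.*

*From the graph and the $b_i$ alone, in time $\tilde O(m\prod_ib_i)$, one can compute for every node $u$ a list $H_u$ of $\tilde O(\prod_ib_i)$ walks from $u$ to $z$ such that:*

1. *for $u\ne z$, each member of $H_u$ is an edge $(u,u')$ followed by a member of $H_{u'}$;*
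2. *except with negligible probability, every $H_u$ contains the first present $u$–$z$ walk, if there is one.*

*The symmetric statement holds for walks from a fixed initial node.*

*Proof.* Let $H_z$ contain the empty walk, and work backward through the layers. At $u$, scan the walks $(u,u')P$ with $P\in H_{u'}$ in lexicographic order. Insert each into $H_u$, with weight 1, unless the current $H_u$ blocks it. Here capacities refer to the layers between $u$ and $z$. The load bound for the empty pattern gives the list size and the running time.

A rejected walk is blocked by a greedy family of earlier walks with the same endpoints. By Lemma 6, it is the first present walk with probability at most $\exp(-M/(8d+2))$. Take a union bound over all rejected walks. Every suffix of a first present walk is itself first, so property 2 follows by induction. The symmetric statement uses prefixes in the same way. ∎

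**Evaluating the tests.** Fix $\hat p$ and $F_1$. Form $K+2$ layers, each a copy of $F_1\cup\{e:\hat p_e>0\}$. Declare a copy present when its edge lies in $g\cup F_1$.

The underlying edges are present independently, each with probability at least $\gamma$. This remains true after conditioning on a walk. Sampling the copies independently at rate $\gamma/(K+2)$ selects some copy of a given edge with probability at most $\gamma$. So Lemma 7 applies with $b_i=(K+2)/\gamma$.

In time $\tilde O(m)$, we obtain lists of size $\tilde O(1)$ for the walks from $s$ to each node, one list for each length. A trial decides (T1) by sampling $g$ only on the relevant lists. The same construction, applied to walks to $z$ in $g\cup F_2$ and to walks from $s^*$ in $g$, decides (T2) and (T3).

A term has at most $L$ choices of $F_1$ and at most $L$ choices of $F_2$. Preprocessing therefore takes $\tilde O(mL)$ time. Each trial's tests then take $\tilde O(1)$ time and err with negligible probability.

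### C.3 Finding the First Route

Fix a term. For each $X^a$, compute the first walk from $s$ to every node at the end of the forward layers. For each grid point, compute the first walk to $z$ from every node at the start of the backward layers. These *tables* take $\tilde O(mL)$ time.

Fix $a$. We define *candidates* $e$, each with a node $u(e)$ and a probability $\rho_e>0$.

- If there is a middle layer, the candidates are its possible edges whose tails are reached through the forward layers of $X^a$. The node $u(e)$ is the head of $e$, and $\rho_e$ is its sampling probability.
- If there is no middle layer, the candidates are the reached nodes themselves, with $\rho_e=1$.

Sort the candidates by the corresponding first walks from $s$. In a trial, each candidate $e$ is *active* independently with probability $\rho_e$. The first route passes through the first active candidate whose node reaches $z$ at the chosen grid point. Call this candidate the *winner*. The winner and the tables determine the route.

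Next, replace each backward layer $i$ by the union of $Y_i^1,\dots,Y_i^{b_i}$. Conditioned on these unions, a fixed grid point contains their edges independently, with probability at least $1/b_i$ in layer $i$. Lemma 7 gives lists $H_u$ of size $\tilde O(L)$ for this union graph, in time $\tilde O(mL)$. These lists are shared by all $a$.

**Lemma 8.** *For each $a$, in time $\tilde O(m+L^2)$, one can select candidates with $\sum\rho_e=\tilde O(L)$ such that a trial has an unselected winner with negligible probability.*

*Proof.* We build a new greedy family $H$ in the union graph. In this proof, "blocked" always refers to $H$. Call a node *busy* if the members of $H$ through it have total weight at least 1. The total weight of $H$ is at most $2\operatorname{cap}(\emptyset)=\tilde O(L)$, so only $\tilde O(L)$ nodes become busy.

Define a procedure Probe$(u)$, whose pointers persist between calls.

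- If $u=z$ or $u$ is busy, advance a pointer through $H_u$ past the blocked walks. Return the current walk, or fail if the list is exhausted.
- Otherwise, take the current out-edge $(u,u')$ and call Probe$(u')$. If that call returns $P$, return $(u,u')P$. If it fails, discard this edge permanently and try the next. Fail when no out-edge remains.

A returned walk is unblocked, because an edge leaving a non-busy node lies in no full pattern. If Probe$(u)$ fails, every member of $H_u$ is blocked. This follows by induction from property 1 of Lemma 7, since blocked walks stay blocked.

Process the candidates in order. If Probe$(u(e))$ returns a walk, select $e$ and insert that walk into $H$ with weight $\rho_e$. Otherwise reject $e$. The selected probabilities sum to the weight of $H$, which is $\tilde O(L)$.

*Time.* Each failed recursive call discards an edge. Each candidate causes at most $d+1$ successful calls. So there are $O(m)$ calls in total. List pointers move only at $z$ and at the $\tilde O(L)$ busy nodes, for $\tilde O(L^2)$ moves in total.

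*Correctness.* Condition on $X^a$ and on the union graph, which together determine the selection. By Lemma 7, we may assume that the first walk from the winner $e$ to $z$ lies in $H_{u(e)}$.

Fix a rejected candidate $e$ and a walk $P\in H_{u(e)}$. When $e$ was rejected, $P$ was blocked by walks belonging to distinct earlier candidates. Condition on $P$ being present. By Lemma 6, one of those candidates is active and has its walk present, except with probability at most $\exp(-M/(8d+2))$. In that case $e$ is not the winner. A union bound over the $n^{O(K)}$ pairs $(e,P)$ completes the proof. ∎

### C.4 Completing the Proof of Lemma 5

**Time.** Applying Lemma 8 for all $a$ takes $\tilde O(mL+L^3)$ time. A trial samples only the selected candidates, of which $\tilde O(L)$ are active in expectation. Candidates with $\rho_e=1$ are always active. Among the others, each successive active candidate is found in logarithmic time, by drawing an exponential variable and searching the prefix sums of $-\ln(1-\rho_e)$.

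One table lookup per active candidate identifies the winner, and Section C.2 tests its route. The $L^2$ trials therefore take $\tilde O(L^3)$ expected time. Each errs with probability at most $\xi$.

**Streaming.** We store only the tables of Section C.3 and the test lists of Section C.2, including the probabilities of the listed edges. They occupy $\tilde O(nL)$ bits. The values $\hat p_e$ and the membership of $e$ in each $X_i^a$ or $Y_i^r$ are recomputed from the random tape. Each layer of the tables and lists takes one pass.

When an edge arrives, a table entry keeps the earlier of its current walk and the new one. For a list, we merge the new extensions with the current list and repeat the greedy scan from an empty family. Every discarded walk is still blocked by a greedy family of earlier walks, chosen independently of the trial's background. The proof of Lemma 7 therefore remains valid.

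Lemma 8 is not needed here. In one final pass, every trial samples its middle layer and keeps the first route found so far, using the tables. Terms with no middle layer, or with middle layer 1 or $w$, are evaluated directly in memory. This stage takes $\tilde O(L^2)$ further bits, after which the stored lists decide the tests. ∎
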